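# UNIFORM SCALARIZATION BY SUMMABLE WEIGHTS IN CONVEX MULTIOBJECTIVE OPTIMIZATION WITH INFINITELY MANY SCENARIOS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the linear scalarization of convex uncertain multiobjective problems whose closed, pointed, solid ordering cones depend on the scenario. The objectives are lower semicontinuous, bounded below in each scenario, and inf-compact in one of them. They may be unbounded across scenarios. For countably many scenarios, we prove that every feasible point is dominated, in all scenarios at once and up to an arbitrarily small relative and additive tolerance, by an exact minimizer of a weighted sum with strictly positive summable weights. No sequence of tolerances with infimum zero has this property for all problems. The result turns the scenariowise convergence of the Arrow–Barankin–Blackwell theorem into a uniform one-sided bound. We also show that a recent exact characterization through Banach–Mazur limits is false, and we determine, in the Pareto case, the relatively compact scenario sequences for which it holds. Under the same kind of assumptions, two applications are given: nearly minmax robust solutions can be obtained as exact minimizers of an expected cost, and every finite risk function is uniformly matched, up to such a tolerance, by a proper Bayes procedure.

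**Key words.** uncertainty, multiobjective optimization, efficient solution, linear scalarization, density theorem, Banach–Mazur limit, robust solution, complete class theorem

**MSC codes.** 90C29, 90C17, 90C48, 62C07

## 1. Introduction.

In the vector approach to optimization under uncertainty, a decision is discarded only if another one is at least as good in every scenario and better in some. Klamroth et al. [11] used this idea to relate robust and stochastic models, and Engau and Sigler [7] developed it for multiobjective problems. Its basic tool is the weighted sum. For a compact convex problem with finitely many scenarios this tool is enough: by the theorem of Arrow, Barankin, and Blackwell [1], every efficient value is a limit of values of weighted sum solutions with strictly positive weights.

With infinitely many scenarios, summable weights miss some efficient solutions, and two remedies have been pursued. The first is to enlarge the class of scalarizations. Gutiérrez and Hernández [9], who allow the ordering cone to depend on the scenario, add a Banach–Mazur limit to the weighted sum. In statistical decision theory, where the scenarios are the values of a parameter, finitely additive priors [19] and nonstandard priors [5] play the same role.

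The second remedy is to keep ordinary weights and approximate. The density theorems of Radner [16], Majumdar [13], and Peleg [14], and the complete class theorems of Wald [21] and Le Cam [12], give convergence in weak topologies. Convergence in norm needs further hypotheses and fails in general (see [4]). Unfortunately, convergence in each scenario says nothing about robustness. For the costs $(kx-1)^2$, $k\in\mathbb N$, the solutions $1/k$ of the individual scenarios tend to the efficient solution $0$. Each of them has an infinite worst-case cost, whereas the cost of $0$ is always $1$.

In this paper we show that summable weights can be chosen so as to control all scenarios simultaneously. In the scalar case the result is the following. *Let the functions $f(\cdot,k)\ge0$, $k\in\mathbb N$, be convex and lower semicontinuous, and let one of them have compact sublevel sets. For every feasible $x_0$ and every $\varepsilon>0$ there are probabilities $p_k>0$ and an exact minimizer $\bar x$ of $\sum_kp_kf(\cdot,k)$, with finite value, such that*

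$$f(\bar x,k)\le(1+\varepsilon)f(x_0,k)+\varepsilon\quad\text{for all }k\in\mathbb N.$$

No boundedness or regularity with respect to $k$ is required. For an uncountable uncertainty set, countably many suitably weighted scenarios give the same bound on the whole set.

The closest earlier results known to us are the following. If all cost sequences are bounded and have a common lower bound, an additive version can be extracted from Phelps's theorem on weak\* support points [15] or from the Brøndsted–Rockafellar theorem [3], although we have not seen this recorded. That route does not reach unbounded costs (see Example 4.8). Hodges and Lehmann [10] had the idea of adding mass to a prior in order to bound the risk. In general their solutions are only limits of Bayes procedures. For sequence prediction under logarithmic loss, Ryabko [18] matched any predictor by a discrete mixture, up to $O(\log n)$ over $n$ steps. Our proof is an ordering argument in the tradition of Ekeland [6] and Brézis and Browder [2]. The new point is that the weights are only allowed to grow. Monotonicity of the optimal value then replaces its upper semicontinuity, which can fail.

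The rest of the paper is organized in four sections. Section 2 contains the setting and a theorem of the alternative. In section 3 we show that the Banach–Mazur limits of [9] do not recover all weakly efficient solutions, and we find when they do. Section 4 is devoted to the main theorem, the resulting characterizations, their sharpness, and a method for constructing the weights. Section 5 deals with minmax robust solutions and Bayes procedures.

## 2. Preliminaries.

For a convex cone $C\subseteq\mathbb R^m$ we write $y\le_Cz$ if $z-y\in C$, and we put

$$C^+:=\{\zeta:\langle\zeta,y\rangle\ge0\ \ \forall y\in C\},\qquad C^{+s}:=\{\zeta:\langle\zeta,y\rangle>0\ \ \forall y\in C\setminus\{0\}\}.$$

A sum of terms in $[0,+\infty]$ over an arbitrary index set is the supremum of its finite partial sums, and $0\cdot(+\infty)=0$. Thus any sum of nonnegative lower semicontinuous (lsc) functions is lsc. The set of nonnegative summable families indexed by $I$ is denoted by $\ell_1^+(I)$. A function $\psi$ is *inf-compact* if $\{\psi\le t\}$ is compact for all $t\in\mathbb R$.

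Following [9], we consider the problem

$$\text{(UP)}\qquad D_u\text{-Minimize }f(x,u)\text{ subject to }x\in X,$$

where $f\colon X\times\mathcal U\to\mathbb R^m$ and $\mathcal U$ is the set of scenarios. Each $D_u\subseteq\mathbb R^m$ is a closed pointed convex cone that is solid, i.e., has nonempty interior. The *Pareto case* is $D_u=\mathbb R^m_+$ for all $u$. The *trajectory* of $x$ is $F(x):=f^x:=f(x,\cdot)$. Trajectories are not assumed to be bounded unless this is stated.

We use three standard facts. First, $D_u^{+s}=\operatorname{int}D_u^+\neq\emptyset$. Second, $(D_u^+)^+=D_u$. Third, for $d\in\operatorname{int}D_u$ the set $\{\zeta\in D_u^+:\langle\zeta,d\rangle=1\}$ is a compact base of $D_u^+$. We fix vectors $e_u$ with $e_u+[-1,1]^m\subseteq D_u$, taking $e_u=(1,\dots,1)$ in the Pareto case. Then

$$\|\zeta\|_1\le\langle\zeta,e_u\rangle\quad\text{and}\quad y\le_{D_u}\|y\|_\infty e_u\qquad\text{for all }\zeta\in D_u^+,\ y\in\mathbb R^m.\tag{2.1}$$

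For $\mathcal U=\mathbb N$, let $P:=\{p\in\ell_\infty^m:p_k\in D_k\text{ for all }k\}$. This cone is solid if and only if $e=(e_k)$ can be chosen bounded. In that case we choose it so, and then $e\in\operatorname{int}P$.

DEFINITION 2.1. *A point $x_0\in X$ is called*

- *efficient if $f(x,u)\le_{D_u}f(x_0,u)$ for all $u$ implies $f^x=f^{x_0}$;*
- *weakly efficient, written $x_0\in\mathrm{WE}(P)$, if $f^{x_0}-f^x\notin\operatorname{int}P$ for all $x\in X$. Here $\mathcal U=\mathbb N$, the trajectories are bounded, and $P$ is solid.*

The main results require the following assumptions.

- **(A1)** $X$ is a topological space, the functions $\langle\zeta,f(\cdot,u)\rangle$ with $u\in\mathcal U$ and $\zeta\in D_u^+$ are lsc, and at least one of them is inf-compact.
- **(A2)** For all $x_1,x_2\in X$ and $t\in(0,1)$ there is $x\in X$ such that $f(x,u)\le_{D_u}(1-t)f(x_1,u)+tf(x_2,u)$ for all $u$.
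- **(A3)** For each $u$ there is $b_u\in\mathbb R^m$ such that $b_u\le_{D_u}f(x,u)$ for all $x\in X$.

For instance, (A1) and (A2) hold for the weak topology if $X$ is a closed convex subset of a reflexive Banach space, each $f(\cdot,u)$ is continuous and $D_u$-convex, and one of the functions in (A1) is coercive. Assumption (A3) is only needed locally (see Remark 4.4).

DEFINITION 2.2. *Assume* (A3). *A weight is a family $\xi=(\xi_u)$ with $\xi_u\in D_u^+$. It is summable if $\sum_u\|\xi_u\|_1<\infty$ and positive if $\xi_u\in D_u^{+s}$ for all $u$. We write $\xi\ge w$ if $\xi-w$ is a weight. The weighted sum associated with $\xi$ is*

$$\Phi_\xi(x):=\sum_{u\in\mathcal U}\langle\xi_u,f(x,u)-b_u\rangle\in[0,+\infty].$$

*A point is positively supported, written $x\in\mathrm{PS}$, if it minimizes $\Phi_\xi$ with finite value for some positive summable weight $\xi$.*

If $(b_u)$ is bounded and $\xi$ is summable, then $\Phi_\xi$ differs from the usual weighted sum by a constant. Every point of $\mathrm{PS}$ is efficient, since a dominating point would have a strictly smaller weighted sum. Under (A1), $\Phi_\xi$ is inf-compact for every positive weight $\xi$. Indeed, if $\langle\zeta,f(\cdot,u)\rangle$ is inf-compact, then $\xi_u-\tau\zeta\in D_u^+$ for some $\tau>0$, and so $\Phi_\xi\ge\tau\langle\zeta,f(\cdot,u)-b_u\rangle$.

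A family of functions $\psi_i\colon X\to[0,+\infty]$ is *convexlike* if for all $x_1,x_2\in X$ and $t\in(0,1)$ some $x\in X$ satisfies $\psi_i(x)\le(1-t)\psi_i(x_1)+t\psi_i(x_2)$ for all $i$. The next lemma is a form of Fan's minimax theorem [8]. We include the proof because infinite values are allowed.

LEMMA 2.3. *Let $(\psi_i)_{i\in I}$ be a convexlike family of lsc functions from $X$ to $[0,+\infty]$, let $\psi_{i_0}$ be inf-compact, and let $a_i\in\mathbb R$. If the system $\psi_i(x)\le a_i$, $i\in I$, has no solution, then there are a finite set $J\subseteq I$ containing $i_0$ and numbers $\eta_i>0$, $i\in J$, such that*

$$\sum_{i\in J}\eta_i\psi_i(x)>\sum_{i\in J}\eta_ia_i\quad\text{for all }x\in X.$$

*Proof.* By compactness, some finite subsystem $J\ni i_0$ has no solution. Consider

$$C:=\{y\in\mathbb R^J:\text{there is }x\in X\text{ with }\psi_i(x)\le y_i\text{ for all }i\in J\}.$$

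This set is convex, $C+\mathbb R^J_+=C\subseteq\mathbb R^J_+$, and $a:=(a_i)_{i\in J}\notin C$. It is also closed. Indeed, for $y\in\operatorname{cl}C$ the sets $\{x:\psi_i(x)\le y_i+\delta\ \ \forall i\in J\}$, $\delta>0$, are nonempty, closed, compact, and nested, so they have a common point.

If $C=\emptyset$, take $\eta_i=1$. Otherwise, strict separation gives $\eta\in\mathbb R^J_+$ with $\inf_{y\in C}\langle\eta,y\rangle>\langle\eta,a\rangle$. As $C\subseteq\mathbb R^J_+$, this inequality persists when a small positive number is added to each $\eta_i$. The claim follows at the points where all $\psi_i$, $i\in J$, are finite, and it is trivial at the others. ∎

## 3. Exact scalarization and Banach–Mazur limits.

In this section we consider the Pareto case with $\mathcal U=\mathbb N$ and bounded trajectories. A Banach–Mazur limit is a positive, shift invariant linear functional on $\ell_\infty$ with value $1$ at $(1,1,\dots)$. We say that the *Banach limit rule* holds for (UP) if every $x_0\in\mathrm{WE}(P)$ minimizes a function

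$$x\mapsto\sum_{k=1}^\infty\langle\xi_k,f(x,k)\rangle+\sum_{i=1}^m\alpha_i\operatorname{Lim}^i\big((f_i(x,k))_k\big),\tag{3.1}$$

where $(\xi_k)\subseteq\mathbb R^m_+$ is summable, $\alpha\in\mathbb R^m_+$, $(\xi,\alpha)\ne(0,0)$, and the $\operatorname{Lim}^i$ are Banach–Mazur limits. This rule is asserted for all convex problems in [9, Theorem 4.7].

*Example* 3.1. Let $X=\mathbb R$, $m=1$, and $f(x,k)=x^2-2x\sin^2k$. Since $\pi$ is irrational, the numbers $\sin^2k$ are positive and have infimum zero. Hence $\sup_kf(x,k)\ge x^2$, while $f^0=0$. Thus $0$ is efficient, weakly efficient, and the unique minmax solution.

We have $\sin^2k-\frac12=v_{k+1}-v_k$ for the bounded sequence $v_k=-\sin(2k-1)/(4\sin1)$. Therefore every Banach–Mazur limit of $(\sin^2k)$ equals $\frac12$. The derivative of (3.1) at $0$ is $-2\sum_k\xi_k\sin^2k-\alpha<0$, and so the rule fails.

Consequently, the necessary conditions in [9, Theorems 4.6, 4.7, 4.12, and 5.5] do not hold as stated. The cause is [9, Lemma 2.3(iii)]: the singular part of a functional on $\ell_\infty$ need not be shift invariant. In the Pareto case those conditions become correct if all positive extensions of the ordinary limit are admitted, by the Yosida–Hewitt decomposition [22]. The next theorem tells us when shift invariant ones are enough.

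A point $z$ is said to be *persistent* for a sequence $(z_k)$ if every neighborhood of $z$ contains arbitrarily long runs of consecutive terms.

THEOREM 3.2. *Let $(z_k)$ be a sequence in a compact metric space $(K,\rho)$. The following statements are equivalent:*

(i) *The Banach limit rule holds for every Pareto problem that satisfies* (A2) *and has the form $f(x,k)=g(x,z_k)$, where $g(x,\cdot)\colon K\to\mathbb R^m$ is continuous for each $x$.*

(ii) *It holds for those problems of this form in which $X=\mathbb R$, $m=1$, and each $f(\cdot,k)$ is a strictly convex quadratic function.*

(iii) *Every cluster point of $(z_k)$ is a term of the sequence or is persistent.*

*Proof.* Clearly (i) implies (ii).

Assume (ii), and let $z$ be a cluster point that is not a term. Put $f(x,k)=x^2-2x\rho(z_k,z)$. As in Example 3.1, $0\in\mathrm{WE}(P)$. The derivative of (3.1) vanishes at $0$ only if $\xi=0$ and $\operatorname{Lim}\rho(z_k,z)=0$. If $z$ were not persistent, there would be $\delta>0$ and $p\in\mathbb N$ with $\sum_{j=1}^p\rho(z_{k+j},z)\ge\delta$ for all $k$. Shift invariance would then give $\operatorname{Lim}\rho(z_k,z)\ge\delta/p$. Hence (iii) holds.

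Assume (iii), and let $x_0\in\mathrm{WE}(P)$. Put $T:=\{z_k:k\in\mathbb N\}$ and $L:=\operatorname{cl}T$. By (A2), the set

$$\{g(x,\cdot)-g(x_0,\cdot):x\in X\}+C(L,\mathbb R^m_+)$$

is convex in $C(L,\mathbb R^m)$. It does not meet the open cone of functions whose components are negative on $L$. By separation and the Riesz theorem, there are nonnegative finite measures $\mu_1,\dots,\mu_m$ on $L$, not all zero, such that $x_0$ minimizes $\sum_i\int g_i(\cdot,z)\,d\mu_i(z)$. The restrictions of the $\mu_i$ to the countable set $T$ give the summable part of (3.1). It remains to represent an arbitrary probability measure $\nu$ on $L\setminus T$ by a Banach–Mazur limit.

Let $\mathcal M$ be the set of probability measures on $L$ of the form $h\mapsto\operatorname{Lim}h(z_k)$, $h\in C(L)$. It is convex and weak\* compact, because the set of Banach–Mazur limits is. Each $z\in L\setminus T$ is persistent, so for every $p$ there is an interval $J_p$ of $p$ integers on which $\rho(z_k,z)<1/p$. Any weak\* cluster point of the averages over $J_p$ is a Banach–Mazur limit that sends $(h(z_k))$ to $h(z)$. Thus $\mathcal M$ contains the Dirac measure at $z$, and

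$$\int h\,d\nu\le\sup_{L\setminus T}h\le\max_{\mu\in\mathcal M}\int h\,d\mu\quad\text{for all }h\in C(L).$$

By separation, $\nu\in\mathcal M$. ∎

Periodic sequences and convergent sequences satisfy (iii). The next result gives two further cases.

COROLLARY 3.3. (i) *If the $z_k\in K$ are independent and identically distributed, then the statements of Theorem* 3.2 *hold almost surely.*

(ii) *Let $X=\mathbb R^n$, let all $f_i(\cdot,k)$ be convex, and let the trajectories be bounded. Then the Banach limit rule holds for $(x,k)\mapsto f(x,\sigma(k))$ for a residual set of permutations $\sigma$ of $\mathbb N$, in the topology of pointwise convergence.*

*Proof.* (i) Fix a countable base of $K$. Almost surely, no term lies in a basic set of probability zero. By the Borel–Cantelli lemma, almost surely each of the other basic sets contains arbitrarily long runs. Hence all cluster points are persistent.

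(ii) By [17, Theorem 10.9], the closure $K$ of $\{f(\cdot,k):k\in\mathbb N\}$ for locally uniform convergence is a compact metrizable space. Take $z_k=f(\cdot,k)$ and $g(x,z)=z(x)$. Fix a countable base of $K$. Let $O$ be a basic set containing $z_k$ for infinitely many $k$, and let $p\in\mathbb N$. The permutations that place $p$ consecutive terms in $O$ form an open dense set. On the intersection of these countably many sets, all cluster points are persistent. ∎

Thus the validity of the rule depends on how the scenarios are numbered, although weak efficiency does not. The results of the next section use no limit functional and are independent of the numbering.

## 4. Uniform linear scalarization.

### 4.1. The main theorem.

We begin with a scalar statement. Given functions $\varphi_i\colon X\to[0,+\infty]$, $i\in I$, and $c\in\ell_1^+(I)$, denote

$$\Psi_c:=\sum_{i\in I}c_i\varphi_i,\qquad\beta(c):=\inf_X\Psi_c.$$

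THEOREM 4.1. *Let $I$ be any set and let $(\varphi_i)_{i\in I}$ be a convexlike family of lsc functions from $X$ to $[0,+\infty]$. Suppose that $\theta:=\sup_i\varphi_i(x_0)<1$ for some $x_0\in X$, and that $\Psi_{c^0}$ is inf-compact for some $c^0\in\ell_1^+(I)$. Then there exist $c\in\ell_1^+(I)$ with $c\ge c^0$ and a minimizer $\bar x$ of $\Psi_c$ such that*

$$\varphi_i(\bar x)\le1\quad\text{for all }i\in I,\qquad\text{and}\qquad\beta(c)\ge\beta(c^0)+\|c-c^0\|_1.\tag{4.1}$$

*Proof.* The function $\beta$ is finite, since $0\le\beta(c)\le\theta\|c\|_1$. It is nondecreasing, since the $\varphi_i$ are nonnegative. For $c\in\ell_1^+(I)$ define $\gamma(c):=\Psi_c(x_0)-\beta(c)\ge0$ and

$$S(c):=\{c'\in\ell_1^+(I):c'\ge c,\ \ \beta(c')\ge\beta(c)+\|c'-c\|_1\}.$$

We have $c\in S(c)$, and $c'\in S(c)$ implies $S(c')\subseteq S(c)$. Moreover, $\Psi_{c'}(x_0)\le\Psi_c(x_0)+\theta\|c'-c\|_1$ whenever $c'\ge c$. Therefore

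$$\gamma(c')+(1-\theta)\|c'-c\|_1\le\gamma(c)\quad\text{for all }c'\in S(c).\tag{4.2}$$

In particular, $S(c)$ is bounded.

We claim that there is $c\in S(c^0)$ with $S(c)=\{c\}$. Choose inductively $c^{j+1}\in S(c^j)$ such that

$$\|c^{j+1}-c^j\|_1\ge\tfrac12\sup\{\|c'-c^j\|_1:c'\in S(c^j)\}.$$

By (4.2), $\sum_j\|c^{j+1}-c^j\|_1\le\gamma(c^0)/(1-\theta)$. Hence $(c^j)$ increases and converges in norm to some $c\in\ell_1^+(I)$. Since $\beta$ is nondecreasing,

$$\beta(c)\ge\beta(c^l)\ge\beta(c^j)+\|c^l-c^j\|_1\quad\text{for all }l\ge j.$$

Letting $l\to\infty$, we get $c\in S(c^j)$ for every $j$. If $c'\in S(c)$, then $c'\in S(c^j)$ for every $j$, and so

$$\|c'-c\|_1\le\|c'-c^j\|_1\le2\|c^{j+1}-c^j\|_1\to0.$$

The claim is proved.

The function $\Psi_c$ is lsc, and it is inf-compact because $\Psi_c\ge\Psi_{c^0}$. In particular, it attains its minimum. The family formed by $\Psi_c$ and the $\varphi_i$ is convexlike. Suppose that the system

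$$\Psi_c(x)\le\beta(c),\qquad\varphi_i(x)\le1\quad(i\in I)$$

has no solution. Apply Lemma 2.3 with $\Psi_c$ as the inf-compact function, and divide by its coefficient. We obtain a finitely supported $\eta\in\ell_1^+(I)$ such that

$$\Psi_{c+\eta}(x)>\beta(c)+\|\eta\|_1\quad\text{for all }x\in X.$$

Hence $c+\eta\in S(c)$, and so $\eta=0$. This contradicts the fact that $\Psi_c$ attains its minimum. Thus the system has a solution $\bar x$, and (4.1) holds. ∎

We now return to problem (UP). For a weight $\xi$, a family $d=(d_u)$ with $d_u\in\operatorname{int}D_u$, and a point $x_0$ with $\Phi_\xi(x_0)<\infty$, denote

$$|\xi|_d:=\sum_{u\in\mathcal U}\langle\xi_u,d_u\rangle,\qquad G(\xi):=\Phi_\xi(x_0)-\inf_X\Phi_\xi.$$

THEOREM 4.2. *Let $\mathcal U$ be any set and assume* (A1)–(A3). *Consider $x_0\in X$, $\varepsilon>0$, and vectors $d_u\in\operatorname{int}D_u$ with $f(x_0,u)-b_u\le_{D_u}d_u$. Let $w$ be a weight such that $|w|_d<\infty$ and $\Phi_w$ is inf-compact. Then there exist a weight $\xi\ge w$ with $|\xi|_d<\infty$ and a minimizer $\bar x$ of $\Phi_\xi$, with finite value, such that*

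$$f(\bar x,u)\le_{D_u}f(x_0,u)+\varepsilon d_u\quad\text{for all }u\in\mathcal U,\tag{4.3}$$

$$G(\xi)+\varepsilon|\xi-w|_d\le G(w).\tag{4.4}$$

*Proof.* Put $r_u:=f(x_0,u)-b_u\in D_u$ and $a_u:=r_u+\varepsilon d_u\in\operatorname{int}D_u$. Then

$$(1+\varepsilon)r_u\le_{D_u}a_u,\qquad\varepsilon d_u\le_{D_u}a_u\le_{D_u}(1+\varepsilon)d_u.$$

In particular, $|\cdot|_a$ and $|\cdot|_d$ are finite on the same weights. Define

$$I:=\{(u,\zeta):u\in\mathcal U,\ \zeta\in D_u^+,\ \langle\zeta,a_u\rangle=1\},\qquad\varphi_{u,\zeta}:=\langle\zeta,f(\cdot,u)-b_u\rangle.$$

By (A1)–(A3), this is a convexlike family of nonnegative lsc functions, and $\varphi_{u,\zeta}(x_0)\le1/(1+\varepsilon)$.

Each $c\in\ell_1^+(I)$ defines a weight $\xi(c)$ by $\xi(c)_u:=\sum_\zeta c_{u,\zeta}\zeta$. The series converges absolutely because, for fixed $u$, the vectors $\zeta$ range over a compact base. The map $c\mapsto\xi(c)$ is additive, $\Phi_{\xi(c)}=\Psi_c$, and $|\xi(c)|_a=\|c\|_1$. Moreover, $w=\xi(c^0)$, where $c^0$ has mass $\langle w_u,a_u\rangle$ at $(u,w_u/\langle w_u,a_u\rangle)$ for each $u$ with $w_u\neq0$.

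Let $c$ and $\bar x$ be given by Theorem 4.1, and put $\xi:=\xi(c)\ge w$. For all $(u,\zeta)\in I$ we have $\langle\zeta,f(\bar x,u)-b_u\rangle\le1=\langle\zeta,a_u\rangle$. Since $(D_u^+)^+=D_u$, this gives (4.3). Finally,

$$\Phi_\xi(x_0)=\Phi_w(x_0)+\sum_u\langle\xi_u-w_u,r_u\rangle,\qquad\inf_X\Phi_\xi\ge\inf_X\Phi_w+\sum_u\langle\xi_u-w_u,a_u\rangle,$$

where all terms are finite. Subtracting yields (4.4). ∎

A weight $w$ as required always exists, since by (A1) one can be supported on a single scenario. As $|\xi|_d<\infty$, only countably many $\xi_u$ are nonzero. Hence a scalarization that involves countably many scenarios controls the whole uncertainty set, whatever its cardinality.

COROLLARY 4.3. *Let $\mathcal U=\mathbb N$ and assume* (A1)–(A3). *For all $x_0\in X$ and $\varepsilon>0$ there is $\bar x\in\mathrm{PS}$ such that*

$$f(\bar x,k)\le_{D_k}f(x_0,k)+\varepsilon\big(f(x_0,k)-b_k+e_k\big)\quad\text{for all }k\in\mathbb N.$$

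*If the sequence $(f(x_0,k)-b_k)$ is bounded, one can require $f(\bar x,k)\le_{D_k}f(x_0,k)+\varepsilon e_k$ for all $k$.*

*Proof.* Take $d_k:=f(x_0,k)-b_k+e_k$ and $w_k:=2^{-k}\zeta_k/\langle\zeta_k,d_k\rangle$, where $\zeta_k\in D_k^{+s}$. The weight $\xi$ of Theorem 4.2 is positive because $\xi\ge w$, and it is summable by (2.1). In the bounded case, (2.1) gives $d_k\le_{D_k}Me_k$ for a constant $M$, and it suffices to replace $\varepsilon$ with $\varepsilon/M$. ∎

*Remark* 4.4. (i) The conclusion concerns one minimizer of $\Phi_\xi$. If some $\langle\xi_u,f(\cdot,u)\rangle$ is strictly convex and the others are convex, it is the only one.

(ii) If $f(x_0,u)-b_u\in\operatorname{int}D_u$ for all $u$, one may take this vector as $d_u$. Then (4.3) reads

$$f(\bar x,u)-b_u\le_{D_u}(1+\varepsilon)\big(f(x_0,u)-b_u\big),$$

which does not depend on the units used in each scenario. With this choice, $|\xi|_d<\infty$ takes the place of summability.

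(iii) Lower bounds are needed only on a sublevel set. Let $\psi=\langle\zeta,f(\cdot,u_0)\rangle$ be inf-compact, and suppose that (A3) holds on $X':=\{\psi\le\psi(x_0)+1\}$. In the Pareto case this is automatic. Apply Theorem 4.2 on $X'$ with $\varepsilon\langle\zeta,d_{u_0}\rangle<1$. For $x\in X$ and small $t>0$, assumption (A2) provides $x_t\in X'$ with

$$b_u\le_{D_u}f(x_t,u)\le_{D_u}(1-t)f(\bar x,u)+tf(x,u)\quad\text{for all }u.$$

Hence the negative terms of $\Phi_\xi(x)$ are summable, and $\Phi_\xi(\bar x)\le\Phi_\xi(x_t)\le(1-t)\Phi_\xi(\bar x)+t\Phi_\xi(x)$. Thus $\bar x$ minimizes $\Phi_\xi$ on all of $X$.

### 4.2. Characterizations of efficient and weakly efficient solutions.

Criteria in terms of a vanishing gap $G$ go back to Stein [20] for efficiency and to Wald [21] for weak efficiency. Estimate (4.4) shows that the gap does not increase in Theorem 4.2. This allows us to add to those criteria exact minimizers that obey a uniform bound.

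THEOREM 4.5. *Let $\mathcal U=\mathbb N$, assume* (A1)–(A3), *and put $d_k:=f(x_0,k)-b_k+e_k$. The point $x_0$ is efficient if and only if there are positive weights $\xi^1\le\xi^2\le\cdots$ with $|\xi^j|_d<\infty$, and minimizers $x^j$ of $\Phi_{\xi^j}$, such that*

$$G(\xi^j)\le\frac1j\qquad\text{and}\qquad f(x^j,k)\le_{D_k}f(x_0,k)+\frac1jd_k\quad\text{for all }j,k\in\mathbb N.\tag{4.5}$$

*In this case $x^j\in\mathrm{PS}$, and $f(x^j,k)\to f(x_0,k)$ for each $k$.*

*Proof.* Let $x_0$ be efficient, and let $\xi^0$ be a positive weight with $|\xi^0|_d<\infty$. Suppose that $\xi^{j-1}$ has been constructed. The system

$$\Phi_{\xi^{j-1}}(x)\le\Phi_{\xi^{j-1}}(x_0)-\tfrac1j,\qquad\langle\zeta,f(x,k)-b_k\rangle\le\langle\zeta,f(x_0,k)-b_k\rangle\quad(k\in\mathbb N,\ \zeta\in D_k^+)$$

has no solution, since its second part forces $f^x=f^{x_0}$. Lemma 2.3 gives a finitely supported weight $\eta$ with $G(\xi^{j-1}+\eta)\le1/j$. Theorem 4.2, with $w=\xi^{j-1}+\eta$ and $\varepsilon=1/j$, provides $\xi^j$ and $x^j$.

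Conversely, assume (4.5). Suppose that $p_k:=f(x_0,k)-f(x,k)\in D_k$ for all $k$, and that $p_l\ne0$ for some $l$. Then $G(\xi^j)\ge\langle\xi_l^j,p_l\rangle\ge\langle\xi_l^1,p_l\rangle>0$ for all $j$, a contradiction.

The weights are summable by (2.1), so $x^j\in\mathrm{PS}$. Finally, fix $k$ and $\zeta\in D_k^+$. By (4.5), $\limsup_j\langle\zeta,f(x^j,k)\rangle\le\langle\zeta,f(x_0,k)\rangle$. Suppose that $\langle\zeta,f(x^j,k)\rangle\le\langle\zeta,f(x_0,k)\rangle-\delta$ for some $\delta>0$ and infinitely many $j$. By (A1) and (4.5), these points lie in a compact set. Any of their cluster points $x$ satisfies the same inequality, and also $f(x,l)\le_{D_l}f(x_0,l)$ for all $l$. This contradicts the efficiency of $x_0$. Since $D_k^+$ spans $\mathbb R^m$, the convergence follows. ∎

The next result replaces [9, Theorem 4.12] for problems that satisfy our assumptions.

THEOREM 4.6. *Let $\mathcal U=\mathbb N$ and assume* (A1)–(A3). *Suppose that $P$ is solid and that $(b_k)$ and all trajectories are bounded. Then*

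$$F(X)+P=\operatorname{cl}\big(F(\mathrm{PS})+P\big)$$

*in the norm of $\ell_\infty^m$. Moreover, the following statements are equivalent:*

(i) *$x_0\in\mathrm{WE}(P)$.*

(ii) *$f^{x_0}-f^x\notin\operatorname{int}P$ for all $x\in\mathrm{PS}$.*

(iii) *For each $\varepsilon>0$ there are a positive summable weight $\xi$ and a minimizer $\bar x$ of $\Phi_\xi$ such that $G(\xi)\le\varepsilon|\xi|_e$ and $f^{x_0}+\varepsilon e-f^{\bar x}\in P$.*

*Proof.* By Corollary 4.3,

$$F(X)+\varepsilon e\subseteq F(\mathrm{PS})+P\quad\text{for all }\varepsilon>0.\tag{4.6}$$

This gives the inclusion $\subseteq$. If $y\in\operatorname{cl}(F(X)+P)$, the sets $\{x:y+\delta e-f^x\in P\}$, $\delta>0$, are nonempty, closed, compact, and nested. A common point shows that $y\in F(X)+P$, which gives the other inclusion.

Clearly (i) implies (ii). If $f^{x_0}-f^x\in\operatorname{int}P$, then $f^{x_0}-f^x-\varepsilon e\in\operatorname{int}P$ for small $\varepsilon$, and (4.6) shows that (ii) fails. In the same situation $f^{x_0}-f^x-\delta e\in P$ for some $\delta>0$. Then $G(\xi)\ge\delta|\xi|_e$ for all summable weights, and so (iii) fails too.

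It remains to derive (iii) from (i). No $x$ satisfies $f(x,k)\le_{D_k}f(x_0,k)-\frac\varepsilon2e_k$ for all $k$. Apply Lemma 2.3 to the functions $\langle\zeta,f(\cdot,k)-b_k\rangle$. We obtain a nonzero finitely supported weight $\eta$ with $G(\eta)\le\frac\varepsilon2|\eta|_e$. The function $G$ is sublinear. Hence, adding to $\eta$ a small multiple of a positive summable weight, we get a positive summable $w$ with $G(w)\le\varepsilon|w|_e$. Now apply Theorem 4.2 with $d=Me$ and tolerance $\varepsilon/M$, where $M>\sup_k\|f(x_0,k)-b_k\|_\infty$. It gives $G(\xi)\le G(w)\le\varepsilon|\xi|_e$ and the required bound. ∎

### 4.3. Sharpness and construction of the weights.

By Remark 4.4(ii), scenario-dependent factors $1+\varepsilon_k$ can be achieved whenever $\inf_k\varepsilon_k>0$. This condition is also necessary, even if Banach–Mazur limits are allowed.

THEOREM 4.7. *Let $\varepsilon_k>0$ and $\inf_k\varepsilon_k=0$. There are unit vectors $z_k\in\mathbb R^2$ such that the problem with $X=\mathbb R^2$, $m=1$, and $f(x,k)=\|x-z_k\|_2^2$ has the following properties. The point $0$ is efficient. No point $x$ satisfying $f(x,k)\le(1+\varepsilon_k)f(0,k)$ for all $k$ minimizes a function* (3.1), *or minimizes with finite value a sum $\sum_k\xi_kf(\cdot,k)$ with $\xi\ge0$, $\xi\ne0$.*

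*Proof.* Choose indices $k_j$ with $k_{j+1}\ge k_j+2$ and $\varepsilon_{k_j}\to0$. Put $z_{k_j}:=((-1)^j\cos(1/j),\sin(1/j))$, and $z_k:=(0,1)$ for all other $k$. If $x$ satisfies the inequalities, then passing to the limit gives $\|x-(1,0)\|_2\le1$ and $\|x+(1,0)\|_2\le1$. Hence $x=0$. In particular, $0$ is efficient.

A weighted sum that is finite at $0$ has summable weights, so it is of the form (3.1) with $\alpha=0$. Let $s_k>0$ be the second coordinate of $z_k$. Since $s_k+s_{k+1}\ge1$, every Banach–Mazur limit of $(s_k)$ is at least $\frac12$. The partial derivative of (3.1) at $0$ with respect to the second variable is therefore at most $-2\sum_k\xi_ks_k-\alpha<0$. ∎

*Example* 4.8. Let $X=[0,1]$, $m=1$, and $b_k=0$.

(i) Consider $f(x,k)=(kx-1)^2$ and a nonzero summable weight $\xi$. If $\sum_kk^2\xi_k<\infty$, the minimizer is $\sum_kk\xi_k/\sum_kk^2\xi_k>0$, and its trajectory is unbounded. Otherwise the minimizer is $0$, and $\Phi_\xi=+\infty$ elsewhere. Thus neither infinite supports nor infinite values can be avoided in Theorem 4.2. Moreover, $0$ is the only point with a bounded trajectory, so every weight supports the part of the image that lies in $\ell_\infty$. Theorems on support points in that space cannot single out the correct weights.

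(ii) Consider $f(x,1)=x^2$ and $f(x,k)=\max\{1-kx,0\}$ for $k\ge2$. The point $0$ is efficient. It is not in $\mathrm{PS}$, because $\Phi_\xi(x)-\Phi_\xi(0)\le\xi_1x^2-2\xi_2x<0$ for small $x>0$. Every $x>0$ satisfies $\|f^x-f^0\|_\infty=1$. Hence the one-sided bound cannot be replaced with convergence in norm.

When minimizers are unique, the weights can be found by a simple rule: visit the scenarios repeatedly and raise the weight of any scenario whose bound is violated. Let $\delta_i$ denote the unit mass at $i$.

THEOREM 4.9. *In the setting of Theorem* 4.1, *let $I=\mathbb N$ and let the $\varphi_i$ be finite valued. Suppose that $\Psi_c$ has a unique minimizer $x(c)$ for every $c\in\ell_1^+(I)$ with $c\ge c^0$. Let $(i_j)$ take each value infinitely often, and define*

$$c^j:=c^{j-1}+t_j\delta_{i_j},\qquad t_j:=\min\{t\ge0:\varphi_{i_j}(x(c^{j-1}+t\delta_{i_j}))\le1\}.$$

*Then the minima exist, $(c^j)$ converges in $\ell_1$ to some $c$, and $x(c^j)\to x(c)$. The pair $c$, $\bar x=x(c)$ satisfies* (4.1).

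*Proof.* Fix $j$, and write $c':=c^{j-1}$, $i:=i_j$, and $x_t:=x(c'+t\delta_i)$. If $\varphi_i(x_t)>1$, then $\beta(c'+t\delta_i)\ge\beta(c')+t$, that is, $c'+t\delta_i\in S(c')$. By (4.2), this is impossible for large $t$. Hence $T:=\{t\ge0:\varphi_i(x_t)\le1\}$ is nonempty. Let $t_j:=\inf T$. Since $\beta$ is nondecreasing, $c^j\in S(c')$.

For $t\in T$ we have

$$\Psi_{c^j}(x_t)\le\beta(c'+t\delta_i)\le\beta(c^j)+(t-t_j)\varphi_i(x(c^j)).$$

As $t\to t_j$ in $T$, a cluster point of $(x_t)$ minimizes $\Psi_{c^j}$ and satisfies $\varphi_i\le1$. Thus $t_j\in T$.

As in the proof of Theorem 4.1, $(c^j)$ increases and converges in norm to some $c\in S(c^0)$. For $l\le j$ we have $\Psi_{c^l}(x(c^j))\le\beta(c^j)\le\beta(c)$. Hence the points $x(c^j)$ lie in a compact set, and every cluster point $x$ satisfies $\Psi_c(x)=\sup_l\Psi_{c^l}(x)\le\beta(c)$. By uniqueness, $x(c^j)\to x(c)$. For each $i$, the inequality $\varphi_i(x(c^j))\le1$ holds for infinitely many $j$, and it passes to the limit. ∎

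## 5. Applications.

We apply the main theorem to two classical models.

### 5.1. Robust solutions as exact solutions of stochastic programs.

Consider (UP) with $m=1$, $D_u=\mathbb R_+$, and $f\ge0$. Its minmax value is $v:=\inf_{x\in X}\sup_{u\in\mathcal U}f(x,u)$. Example 3.1, with the constant $1$ added to $f$, shows that a minmax solution need not minimize any expected cost. An arbitrarily small loss removes this obstruction.

THEOREM 5.1. *Let $\mathcal U$ be any set. Assume* (A1), (A2), *$f\ge0$, and $v<\infty$. For each $\varepsilon>0$ there are a probability distribution $p$ on $\mathcal U$ with countable support and a minimizer $\bar x$ of $\sum_up_uf(\cdot,u)$ such that*

$$v-\varepsilon\le\sum_{u}p_uf(\bar x,u)\le\sup_{u\in\mathcal U}f(\bar x,u)\le v+\varepsilon.$$

*If $\mathcal U$ is countable, one can take $p_u>0$ for all $u$.*

*Proof.* The system $f(x,u)\le v-\varepsilon/2$, $u\in\mathcal U$, has no solution. Lemma 2.3 gives a finitely supported distribution whose expected cost is inf-compact and exceeds $v-\varepsilon/2$ everywhere. If $\mathcal U$ is countable, mix it with a small multiple of a distribution of full support. In either case we obtain a distribution $c^0$ whose expected cost is inf-compact and at least $v-\varepsilon$.

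Apply Theorem 4.1 to $\varphi_u:=f(\cdot,u)/(v+\varepsilon)$, with any $x_0$ whose worst-case cost is less than $v+\varepsilon$. It gives $c$ and $\bar x$ with $\sup_uf(\bar x,u)\le v+\varepsilon$ and

$$\sum_uc_uf(\bar x,u)=(v+\varepsilon)\beta(c)\ge v-\varepsilon+(v+\varepsilon)\|c-c^0\|_1\ge(v-\varepsilon)\|c\|_1.$$

Take $p:=c/\|c\|_1$. ∎

*Remark* 5.2. The minmax criterion plays no special role. In the setting of Theorem 4.6, let $\kappa\colon\ell_\infty^m\to\mathbb R$ be nondecreasing with respect to $P$ and norm continuous. By (4.6),

$$\inf_{x\in X}\kappa(f^x)=\inf_{x\in\mathrm{PS}}\kappa(f^x).$$

In the scalar case this covers minmax regret, all monetary risk measures, and the functions (3.1) themselves.

### 5.2. A uniform complete class theorem.

Let $\Theta$ be any parameter set, let $\mathcal D$ be a set of decision procedures closed under randomization, and let $R\colon\Theta\times\mathcal D\to[0,+\infty]$ be the risk. We assume that $\mathcal D$ is compact for a topology in which each $R(\vartheta,\cdot)$ is lsc. This is the usual hypothesis of complete class theory [12, 21], under which every procedure is dominated by a limit of Bayes procedures. The next theorem uses a single Bayes procedure and controls its risk on all of $\Theta$. The parameter set needs no topology and the loss may be unbounded.

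THEOREM 5.3. *Under the above hypothesis, let $\delta_0\in\mathcal D$ have finite risk at every $\vartheta\in\Theta$, and let $\varepsilon>0$. There are a probability distribution $p$ on $\Theta$ with countable support and a Bayes procedure $\delta$ for $p$, with finite Bayes risk, such that*

$$R(\vartheta,\delta)\le(1+\varepsilon)R(\vartheta,\delta_0)+\varepsilon\quad\text{for all }\vartheta\in\Theta.$$

*Proof.* Put $a_\vartheta:=(1+\varepsilon)R(\vartheta,\delta_0)+\varepsilon$ and $\varphi_\vartheta:=R(\vartheta,\cdot)/a_\vartheta$. This family is convexlike by randomization, and $\varphi_\vartheta(\delta_0)\le1/(1+\varepsilon)$. Apply Theorem 4.1, with a unit mass as $c^0$, to obtain $c$ and a minimizer $\delta$ of $\Psi_c$ with $R(\vartheta,\delta)\le a_\vartheta$ for all $\vartheta$. Since $a_\vartheta\ge\varepsilon$, the family $(c_\vartheta/a_\vartheta)$ is summable and nonzero. Let $p$ be its normalization. The Bayes risk for $p$ is a positive multiple of $\Psi_c$, so $\delta$ minimizes it with finite value. ∎
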